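# Bound Constraints and the Levenberg-Marquardt Algorithm: Termination and Critical Damping of a Random Active Set Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameters of a least squares problem are bounded, each Levenberg-Marquardt step is a quadratic program on a box. Guyon and Le Riche solve it by adding the most violated bound to the active set or, if no bound is violated, by deleting at random a bound whose multiplier is negative. We ask whether this rule stops, and how much damping makes it fast. The first part of the paper proves that it stops with probability one for every damping $\lambda>0$. The second part shows that, with uniform deletions, its worst-case cost has a sharp transition at $\lambda=s_1^2\ln n/\pi^2$, where $n$ is the number of parameters and $s_1$ is the largest singular value of the Jacobian. If $\lambda\ge s_1^2(\ln n/\pi^2+2)$, the expected number of pivots is $O(n^3\ln n)$ for all data. If $\lambda\le(1-\delta)s_1^2\ln n/\pi^2$, with $\delta>0$ fixed and $n$ large, there are problems that take $\exp(n^c)$ pivots with probability close to one, where $c=c(\delta)>0$.

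## 1 Introduction

Physical parameters usually come with lower and upper limits. In their report on least squares parameter estimation, Guyon and Le Riche ([7], section 4.6) enforce such limits inside the Levenberg-Marquardt step by a short randomized active set rule, which they state without analysis. Unlike the method of Lawson and Hanson ([9]), the rule has no ratio test, so the objective can increase from one feasible point to the next. Meyer's hinge algorithm ([12]) is a deterministic relative.

The rule is a principal pivoting method for a linear complementarity problem. Stickney and Watson ([15], see also [5]) showed that such methods can cycle on a symmetric positive definite problem. Morris ([13]) found nonsymmetric P-matrix problems on which uniformly random pivoting is extremely slow. Linear pivot bounds are known for K-matrices ([4]), and for a greedy rule under a contraction condition on the Cayley transform ([2]). The closest termination result that we know is that of Gu and Gao ([6]). Their method randomizes both additions and deletions, and it stops because it imitates a descent method with positive probability. That argument does not apply here, since additions are deterministic and have priority.

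The Levenberg-Marquardt setting raises a question of its own. The damping $\lambda$ pulls the Hessian of the subproblem towards a multiple of the identity, for which the rule is trivial. How much damping is enough? One would expect a fixed multiple of $s_1^2$, which already makes the condition number as close to 1 as desired. We show that no fixed multiple is enough in all dimensions. With uniform deletions, the worst-case expected cost changes from polynomial to at least $\exp(n^c)$ at

$$\lambda\sim \frac{s_1^2\ln n}{\pi^2}.$$

In particular, the slow problems are symmetric and can have condition numbers that tend to 1.

Termination is proved first (Proposition 1). The polynomial bound above the threshold comes next (Proposition 4), followed by the slow problems below it (Proposition 5). A three-parameter example is then worked out. Two appendices contain the matrix estimates.

## 2 The Bounded Levenberg-Marquardt Step

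### 2.1 Terminology and issues

Let $A$ be the Jacobian of the model at the current iterate, $r$ the residual, $s_1=\|A\|$ and $\lambda>0$. Norms are Euclidean unless a subscript says otherwise. The step solves

$$\min_{d\in\mathcal B}\ q(d)=\tfrac12\|Ad+r\|^2+\tfrac\lambda2\|d\|^2,\qquad \mathcal B=\{d\in\mathbb R^n:\ d^{\min}\le d\le d^{\max}\},\tag{1}$$

where $d_i^{\min}<d_i^{\max}$. The Hessian is $Q=A^TA+\lambda I$ and the solution is $d^*$.

An *active set* $\mathcal A$ contains at most one bound of each variable. The variables concerned are *fixed* and the others are *free*. The point $d(\mathcal A)$ minimizes $q$ when the bounds of $\mathcal A$ hold with equality and all other bounds are ignored. The set is *feasible* if $d(\mathcal A)\in\mathcal B$. The multiplier of an active bound is $\partial_iq$ for a lower bound and $-\partial_iq$ for an upper bound.

We study the following rule, in exact arithmetic.

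1. If $\mathcal A$ is infeasible, add the bound with the largest violation. Ties go to the smallest index.
2. Otherwise, if some multipliers are negative, delete one of the corresponding bounds, chosen uniformly at random.
3. Otherwise stop. The set is then called *terminal*, and $d(\mathcal A)=d^*$.

This is the rule of [7], where we measure the most critical bound by its violation and take the random choice to be uniform. An addition or a deletion is a *pivot*. A deletion, with the additions that follow it up to the next feasible set, is a *round*. A round has at most $n+1$ pivots.

### 2.2 Termination

**Proposition 1 (Almost sure termination)**
*For every problem (1) and every initial active set, the rule stops with probability one, and the expected number of pivots is finite.*

*proof:* The rule is a finite Markov chain, so it suffices to show that a terminal set is reachable from every set. We prove this by induction on the number of bounds. For the induction, variables may have zero, one or two bounds, and step 1 may select a violated bound by any function of $\mathcal A$. With no bounds there is nothing to prove.

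Let $\mathcal S$ be the family of sets reachable from a given set, and suppose that it has no terminal member.

(a) *Every bound belongs to some member of $\mathcal S$.* Otherwise, remove from the problem a bound that belongs to none. Redefine the selection arbitrarily wherever it chose that bound. It never did so on $\mathcal S$, so the members of $\mathcal S$ have the same feasibility and the same moves in both problems. By induction $\mathcal S$ has a terminal member, a contradiction.

(b) For a bound $\beta$, let $d^\beta$ minimize $q$ on the corresponding facet of $\mathcal B$. Choose $\beta$ so that $q(d^\beta)$ is smallest. By (a), we can reach a set containing $\beta$. Every move of the problem restricted to this facet is also a move of the original problem. By induction we can therefore reach $\mathcal A\ni\beta$ with $d(\mathcal A)=d^\beta$ and with all multipliers other than that of $\beta$ nonnegative.

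(c) Since $\mathcal A$ is not terminal, the multiplier of $\beta$ is negative. Moving its variable slightly inwards gives $d'\in\mathcal B$ with $q(d')<q(d^\beta)$. By the choice of $\beta$, the point $d'$ lies on no facet. Hence $\mathcal A=\{\beta\}$, and the next set is empty.

We have $q(d(\emptyset))\le q(d')$. If $d(\emptyset)\notin\mathcal B$, the segment from $d'$ to $d(\emptyset)$ meets a facet at a point where $q\le q(d')<q(d^\beta)$, which is impossible. So the empty set is feasible, hence terminal, a contradiction. □

## 3 Above the Critical Damping

Throughout this section we assume

$$\lambda\ge s_1^2\Big(\frac{\ln n}{\pi^2}+2\Big).\tag{2}$$

Dividing $q$ by $\lambda$, we take $\lambda=1$. With $\varepsilon=(\ln n/\pi^2+2)^{-1}\le\frac12$, the spectrum of $Q$ then lies in $[1,1+\varepsilon]$.

### 3.1 The cost of additions

**Proposition 2**
*Under (2), any run of consecutive additions that starts at a point $\hat d=d(\mathcal A)$ increases $q$ by at most $\operatorname{dist}(\hat d,\mathcal B)^2/(2\varepsilon^2)$.*

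*proof:* Let $F$ be the set of free variables at $\hat d$, and $W=(Q_{FF})^{-1}$. Suppose the variables $G=(j_1,\dots,j_m)$ are fixed, in this order, at the values $\beta_1,\dots,\beta_m$. Let $W_{GG}=CC^T$ be the Cholesky factorization, and define $w$ by $Cw=\hat d_G-\beta$.

When an initial segment $G'$ of $G$ is fixed, the variables of $F$ take the values

$$\hat d_F-W_{FG'}W_{G'G'}^{-1}(\hat d_{G'}-\beta_{G'}).$$

Consequently, the total increase of $q$ is $\frac12\|w\|^2$, and variable $j_k$ equals $\beta_k+C_{kk}w_k$ just before it is fixed. Its bound is violated at that moment, so $w_k(x_{j_k}-\beta_k)\le0$ for every $x\in\mathcal B$. Taking for $x$ the projection of $\hat d$ on $\mathcal B$ gives

$$w^TCw\le w^T(\hat d-x)_G\le\|w\|\operatorname{dist}(\hat d,\mathcal B).\tag{3}$$

The spectrum of $W_{GG}$ lies in $[(1+\varepsilon)^{-1},1]$. By Proposition 12 (Appendix A), the angle between $w$ and $C^Tw$ is at most

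$$\frac{(\ln n+4)\varepsilon}{2\pi}\le\frac\pi2\Big(1-\frac{3\varepsilon}2\Big).$$

Its cosine is thus at least $3\varepsilon/2$, and

$$w^TCw\ge\frac{3\varepsilon}{2\sqrt{1+\varepsilon}}\|w\|^2\ge\varepsilon\|w\|^2.$$

Comparison with (3) completes the proof. □

### 3.2 Descent

Write $\Gamma=q(d)-q(d^*)$ for the gap at a feasible set.

**Proposition 3 (Descent)**
*Under (2), every round strictly decreases $q$. The expected gap after a round is at most $1-1/(6n)$ times the gap before it.*

*proof:* Suppose the round starts at $d$ and deletes a bound of variable $i$, with multiplier $-y_i<0$. Put $\ell_i=d_i^{\max}-d_i^{\min}$. The deletion moves $d$ to $d+v$, where $Q_{FF}v_F=\pm y_ie_i$ on the new free set $F$. Variable $i$ moves inwards by $s=|v_i|\in[y_i/(1+\varepsilon),y_i]$. The remaining part $v_\perp$ of $v$ satisfies $\|v_\perp\|\le\varepsilon s/2$, because off-diagonal blocks of $Q$ have norm at most $\varepsilon/2$. Also,

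$$q(d)-q(d+tv)=y_is\,(t-t^2/2).$$

We define a length $a$ and a point $\hat d$ in two cases.

- If the next pivot fixes $i$ at its opposite bound, let $a=\ell_i<s$. The point after this pivot is $\hat d=d+(a/s)v$, and $\operatorname{dist}(\hat d,\mathcal B)\le\varepsilon a/2$.
- Otherwise let $a=s$ and $\hat d=d+v$. The violation of $i$ is zero, or it is at most that of another variable, hence at most $\|v_\perp\|$. Thus $\operatorname{dist}(\hat d,\mathcal B)\le\varepsilon a/\sqrt2$.

In both cases $q(d)-q(\hat d)\ge y_ia/2$. By Proposition 2, the remaining additions cost at most $a^2/4\le y_ia/4$. Since $a\ge\frac23\min(\ell_i,y_i)$, the round gains at least $y_i\min(\ell_i,y_i)/6$.

On the other hand, $q(d^*)\ge q(d)+\nabla q(d)^T(d^*-d)+\frac12\|d^*-d\|^2$. Minimizing the right-hand side over the box, one coordinate at a time, yields

$$\Gamma\le\sum_i y_i\min(\ell_i,y_i),$$

where the sum runs over the negative multipliers. There are at most $n$ of them, and the choice is uniform. □

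### 3.3 Number of pivots

A proximity argument, in the manner of Tardos ([16]), removes all dependence on the data.

**Proposition 4 (Polynomial cost)**
*Under (2), from any initial active set, the expected number of pivots is at most*

$$n+18\,n^2(n+1)\,(\ln(12n)+2).$$

*proof:* The first feasible set is reached within $n$ pivots. At a feasible set, let $e=d-d^*$ and $g=\nabla q(d^*)$. Optimality of $d^*$ gives

$$\Gamma=\tfrac12e^TQe+\sum_i|g_i||e_i|.$$

Each variable has one of three statuses: lower, upper or free. Put $c_i=e_i^2+|g_i||e_i|$ if $i$ is fixed, and $c_i=g_i^2$ if it is free. The number $c_i$ depends only on $i$ and on its status. We claim that

$$\tfrac13\max_ic_i\le\Gamma\le4\sum_ic_i.\tag{4}$$

The left inequality is clear for a fixed variable. For a free one, $g_i=-(Qe)_i$, and $\|Qe\|^2\le\frac32e^TQe\le3\Gamma$.

For the right inequality, let $F$ and $G$ be the free and fixed variables, and $\Pi=\sum c_i$. From $Q_{FF}e_F=-g_F-Q_{FG}e_G$ we get $\|e_F\|\le\|g_F\|+\frac12\|e_G\|$, so $\|e\|^2\le2\Pi$. Therefore $\Gamma\le\frac32\Pi+\Pi+\sqrt2\,\Pi\le4\Pi$.

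Divide the run into phases. A phase that starts with gap $\Gamma_0>0$ ends when the gap falls below $\Gamma_0/(12n)$. At its start, some variable has a status with $c_i\ge\Gamma_0/(4n)$. By (4) and descent, this variable never has this status at a feasible set after the phase. So there are at most $3n$ phases. A feasible set with zero gap is terminal.

By Proposition 3 and Markov's inequality, a phase lasts more than $k$ rounds with probability at most $12n(1-1/(6n))^k$. Its expected length is thus at most $6n(\ln(12n)+2)$ rounds. □

## 4 Below the Critical Damping

### 4.1 Principles

**Proposition 5 (Slow problems)**
*For every $\delta\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $s_1>0$ and*

$$0<\lambda\le(1-\delta)\,s_1^2\,\frac{\ln n}{\pi^2}.$$

*Then there is a problem (1) with these values of $n$, $s_1$ and $\lambda$ on which the rule, started from the empty active set, makes at least $\exp(n^c)$ pivots with probability at least $1-\exp(-n^c)$.*

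The problem has three parts: a long *chain*, a *trigger* and a *gate*. When nearly all variables are free, additions run along the chain until every variable is fixed. Random deletions then free the chain again, while the fixed trigger keeps it feasible. The gate prevents the trigger from being freed until the chain has nearly recovered. Freeing the trigger then starts another collapse.

Fix $\alpha\in(0,1/200)$ and $\theta\in(\pi/2,2\pi/3)$. For an integer $L$, set

$$\eta=L^{-\alpha},\qquad N=\eta^{50}L,\qquad\gamma=\frac\theta{\ln N},\qquad\rho=1+\pi\gamma+\gamma^{3/2},$$

$$D=\lceil\gamma^{-5}\rceil,\qquad\beta=\frac{1+\gamma}D,\qquad\omega=-1-i\beta.$$

All statements below are for large $L$. Asymptotic estimates may depend on $\alpha$ and $\theta$, but they are uniform over active sets. Inequalities and absolute values of vectors and matrices are entrywise. A scalar added to a vector is added to each entry.

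### 4.2 Populations of identical variables

We take $\lambda=1$ and $d^{\min}=0$. The upper bounds are so large that they are not violated at any active set made of lower bounds, so they play no role.

The variables are divided into *populations*, where population $k$ has $B_k$ members. Let column $k$ of $U$ be the indicator of population $k$ divided by $\sqrt{B_k}$. Given a quadratic function $F$ with $E=\nabla^2F-I$ positive definite, put

$$y=U^Td,\qquad q(d)=\tfrac12\|d\|^2+F(y)-\tfrac12\|y\|^2.$$

Up to a constant, this has the form (1), with $A=E^{1/2}U^T$ and $\|A\|^2=\|E\|$.

At $d(\mathcal A)$, define the *levels* $u=y-\nabla F(y)$, so that $\nabla q=d-Uu$. In population $k$,

$$\text{a free variable equals }u_k/\sqrt{B_k},\qquad\text{a fixed variable has multiplier }-u_k/\sqrt{B_k}.\tag{5}$$

If $\varphi_k$ is the fraction of population $k$ that is free, then

$$y_k=\varphi_ku_k.\tag{6}$$

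### 4.3 The chain

Let $\zeta=\gamma^3+i\gamma$, $\nu=1-1/N$, and

$$h(z)=(1-\nu z)^\zeta=\sum_{k\ge0}h_kz^k,\qquad P_k=h_0+\dots+h_k.$$

Let $T=(h_{j-k})$ be the lower triangular Toeplitz matrix of order $L$. We identify $\xi\in\mathbb C^L$ with the real vector $(\operatorname{Im}\xi_1,\operatorname{Re}\xi_1,\operatorname{Im}\xi_2,\dots)$. Then $T$ is a real unit lower triangular matrix of order $2L$.

Let $w$ and $v$ be the vectors whose complex entries all equal $\omega$ and $\omega h(1)$, respectively. Since $\omega h(1)\to-\cos\theta+i\sin\theta$, all real entries of $v$ are at least $2v_0-o(1)$, where

$$v_0=\tfrac12\min(-\cos\theta,\sin\theta)>0.$$

This is where $\theta>\pi/2$ is used. Finally, set

$$E_0=\rho(TT^T)^{-1}-I,\qquad b=\rho T^{-T}w.$$

The next three propositions are proved in Appendix B.

**Proposition 6 (Toeplitz estimates)**

*(a) The singular values of $T$ lie between $e^{-\pi\gamma/2-\pi\gamma^2}$ and $e^{\pi\gamma/2+\pi\gamma^2}$. In particular $\|E_0\|=O(\gamma)$.*

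*(b) For $1\le k\le L$, $\operatorname{Re}P_k\le1-\gamma^3/2$, $\operatorname{Im}P_k\le-\gamma/2$ and $|P_k|\le2$.*

*(c) $\|b\|_\infty=O(1)$, and the row sums of $|E_0|$ are at most a constant $M\ge1$.*

**Proposition 7 (Entrywise stability)**
*Let the vector $\mu$ satisfy $1\le\mu\le L$ and $|E_0|\mu\le2M\mu$. If $\Phi$ is diagonal with entries in $[0,1]$ and $|z|\le\mu$, then $|(I+E_0\Phi)^{-1}z|\le L^{o(1)}\mu$.*

**Proposition 8 (A majorant for the end effects)**
*There is a vector $\Delta\ge0$ with $\|\Delta\|=O(\sqrt N)$, $\|\Delta\|_\infty\le L^{o(1)}$ and $|E_0|\Delta\le2M\Delta$ such that, for all $s\in[0,1]$,*

$$\tfrac12\Delta\le(I+sE_0)^{-1}\Delta\le\tfrac32\Delta,\qquad|(I+sE_0)^{-1}b-v|\le\Delta+O(\gamma).$$

### 4.4 The complete problem

We take $y=(\xi,t,g)\in\mathbb R^{2L+2}$. With $B=\lceil\eta^{-3}\rceil$, the populations are as follows.

| Coordinate | Population | Size |
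|---|---|---|
| $\operatorname{Im}\xi_j$ | $\mathcal I_j$ (chain) | $B$ |
| $\operatorname{Re}\xi_j$ | $\mathcal R_j$ (chain) | $D^2B$ |
| $t$ | trigger | $1$ |
| $g$ | gate | $K=\lceil\eta^{-2}\rceil$ |

Let $\iota$ be the indicator of the imaginary coordinates, and put

$$t_0=\eta^6\sqrt L,\qquad g_0=\eta\sqrt L,\qquad p_t=\frac{t_0}L\,\iota-\frac\Delta{\eta^2t_0},\qquad p_g=\frac{g_0}L\,\iota.$$

The function $F$ is

$$F=\frac\rho2\Big(\|T^{-1}\xi-w\|^2+r_t^2+r_g^2\Big),\qquad r_t=t-p_t^T\xi+1,\qquad r_g=g-p_g^T\xi-\eta t+1.$$

Both $\|p_t\|$ and $\|p_g\|$ are $O(\eta)$. By Proposition 6(a) and the choice of $\rho$, the matrix $E$ is therefore positive definite, and

$$\|E\|\le(2\pi+o(1))\gamma.\tag{7}$$

Since $u=-\nabla F(0)-Ey$ and $\|y\|\le\|u\|$, we have $\|\xi\|=O(\sqrt L)$ at every active set.

Two scalars describe the action of the chain on the trigger and the gate:

$$\sigma=\frac{\iota^T\xi}L,\qquad\tau=\frac{p_t^T\xi-1}{t_0}=\sigma+O(\eta^{11})\frac{\|\xi\|}{\sqrt L}+O(\eta^{17}).\tag{8}$$

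Both are $O(1)$.

Let $m=g_0\sigma+\eta t-1$. Solving (6) for the gate gives

$$u_g=\frac{\rho m}{1+(\rho-1)\varphi_g},\qquad r_g=-\chi m,\qquad\chi=\frac{1-\varphi_g}{1+(\rho-1)\varphi_g}\in[0,1].\tag{9}$$

For the trigger,

$$r_t=t-t_0\tau,\qquad\partial_tF=\rho(r_t-\eta r_g).\tag{10}$$

The derivative $\partial_tF$ vanishes if the trigger is free, and it is the multiplier if the trigger is fixed.

From now on, $u$ denotes the vector of chain levels and $\Phi$ the diagonal matrix of the free fractions of the chain. By (6),

$$(I+E_0\Phi)u=b+b',\qquad b'=\rho(r_tp_t+r_gp_g).\tag{11}$$

### 4.5 Collapse

**Proposition 9 (Collapse)**
*Suppose that the trigger and the whole gate are free, and that $\varphi_k\ge1-3\eta$ for every chain population. Then the rule makes only additions until every variable is fixed.*

*proof:* Order the chain as $\mathcal I_1,\mathcal R_1,\mathcal I_2,\dots$, and call the first population with a free variable the *front*. We measure violations in units of $1/(D\sqrt B)$. By (5), a free variable then has violation $-u_k$ in a population $\mathcal R_j$, and $-Du_k$ in a population $\mathcal I_j$.

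*Step 1: an ideal state.* Suppose first that $b'=0$ and that all populations after the front are entirely free. Let $\varphi$ be the free fraction of the front, and $w_*\in\{-\beta,-1\}$ its entry of $w$.

The derivatives of $\|T^{-1}\xi-w\|^2$ vanish after the front. By triangularity, $T^{-1}\xi$ vanishes before the front and agrees with $w$ after it. At the front, (6) shows that the entry of $T^{-1}\xi$ is $\vartheta w_*$ and that the level is $(\vartheta+\rho(1-\vartheta))w_*$, where

$$\vartheta=\frac{\rho\varphi}{1+(\rho-1)\varphi}\in[0,1].$$

If the front is $\mathcal I_j$, its violation is at least $D\beta=1+\gamma$, while that of $\mathcal R_j$ is 1. For $k\ge1$ we have $\xi_{j+k}=-P_k+O(\beta)$. Proposition 6(b) then gives

$$-\operatorname{Re}\xi_{j+k}\le1-\gamma^3/3,\qquad\operatorname{Im}\xi_{j+k}\ge\gamma/3.\tag{12}$$

If the front is $\mathcal R_j$, its violation is $\vartheta+\rho(1-\vartheta)$, and

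$$\xi_{j+k}=-\vartheta P_k-(1-\vartheta)P_{k-1}-i\beta P_{k-1}\qquad(k\ge1).$$

So (12) holds for $k\ge2$. The violation of $\mathcal R_{j+1}$ is at most $1-\vartheta\gamma^3/2$. That of $\mathcal I_{j+1}$ is at most $1+\gamma-\vartheta D\gamma/2\le(1-\vartheta)(1+\gamma)$.

In both cases the violation of the front is at least 1, and it exceeds that of every later population by at least $\gamma^3/3$.

*Step 2: perturbation.* Now suppose only that $\varphi_k\ge1-3\eta$ after the front and that $\|b'\|_\infty\le\eta$. Let $\Phi^\circ,u^\circ$ describe the ideal state with the same front and the same $\varphi$. Then

$$u-u^\circ=(I+E_0\Phi)^{-1}\big(b'+E_0(\Phi^\circ-\Phi)u^\circ\big).$$

Two applications of Proposition 7 with $\mu=1$ give $\|u-u^\circ\|_\infty\le\eta L^{o(1)}=o(\gamma^3/D)$. So the front is still violated, and more so than any other chain population.

*Step 3: induction over the pivots.* Let $\ell$ be the number of pairs $(\mathcal I_j,\mathcal R_j)$ that still contain a free variable. We show that chain variables are fixed only in the front, and that the trigger and the gate stay free while $\ell>\eta^{16}L$.

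If $\ell>\eta^{16}L$, the trigger and the gate are free by induction. Then (9) and (10) give $r_g=r_t=0$, so $b'=0$ and Step 2 applies. The entries of $\xi$ are at most 3 in absolute value, so $\|\xi\|=O(\sqrt\ell)$. By (12) and Step 2, $\sigma\ge\gamma\ell/(5L)$. Since $\sqrt{\ell/L}>\eta^8$, equation (8) gives $\tau>0$. Hence $t=t_0\tau>0$, and $m>0$ because $g_0\sigma>1$. Neither the trigger nor the gate is violated, and the next pivot is in the front.

If $1\le\ell\le\eta^{16}L$, the Cauchy-Schwarz inequality and (8) give $\sigma,\tau=O(\eta^8)$. The trigger equals $0$ or $t_0\tau+\eta r_g$. By (9) and (10),

$$r_g=O(\eta^9\sqrt L),\qquad r_t=O(\eta^{10}\sqrt L).$$

As $\|p_t\|_\infty\le\eta^{-8}L^{-1/2+o(1)}$, we obtain $\|b'\|_\infty\le\eta^2L^{o(1)}$, and Step 2 applies again. The next pivot fixes a variable of the front, a variable of the gate, or the trigger.

*Step 4: the end.* Eventually the whole chain is fixed and $\xi=0$. A free trigger then equals $(\eta\chi-1)/(1+\eta^2\chi)<0$. In any case $t\le0$, so $m<0$ and every free gate variable is violated. The additions therefore continue until no variable is free. □

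### 4.6 Recovery

Call a chain population $k$ *regular* if $\Delta_k\le\eta^3$. By Proposition 8, only $O(\eta^{44}L)$ populations are not regular.

**Proposition 10 (Positive levels)**
*Consider an active set, feasible or not, in which the trigger is fixed. Suppose that, for some $s\in[0,1]$, $|\varphi_k-s|\le2\eta$ for all chain populations.*

*(a) Every regular population has $u_k\ge v_0/2$.*

*(b) If also $\varphi_k\ge\eta/2$ for all regular populations, then $\sigma,\tau\ge v_0\eta/8$, and all chain levels are positive.*

*proof:* Here $r_t=-t_0\tau$ and $r_g=O(g_0)$. Hence, entrywise,

$$b'=\rho\tau\eta^{-2}\Delta+O(\eta^2).$$

Put

$$u^s=(I+sE_0)^{-1}(b+\rho\tau\eta^{-2}\Delta),\qquad\mu=1+(1+|\tau|\eta^{-2})\Delta.$$

By Proposition 8, $|u^s|=O(\mu)$, and $\mu$ satisfies the hypotheses of Proposition 7. From (11),

$$u-u^s=(I+E_0\Phi)^{-1}\big(E_0(sI-\Phi)u^s+O(\eta^2)\big),$$

so $|u-u^s|\le\eta L^{o(1)}\mu=o(\mu)$. Proposition 8 now gives $u\ge v_0-O(\eta^{-2})\Delta$, which proves (a). When $\tau\ge0$, it gives more precisely

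$$u\ge v_0+\Big(\frac\tau{3\eta^2}-2\Big)\Delta.\tag{13}$$

Under the hypothesis of (b), the regular populations contribute at least $(1-o(1))v_0\eta/4$ to $\sigma$. The others contribute $O(\eta^{22})$, by the Cauchy-Schwarz inequality. The bounds on $\sigma$ and $\tau$ follow from this and (8), and (13) then gives $u>0$. □

**Proposition 11 (Return)**
*Start with every variable fixed. With probability at least $1-5Le^{-1/(8\eta)}$, the rule leaves this active set and returns to it before stopping.*

*proof:* We first show that the trigger cannot be freed while a gate variable is fixed. At a feasible set $\xi\ge0$, so $\sigma\ge0$ and $p_t^T\xi\le t_0\sigma$. If a gate variable is fixed, then $\chi\ge1/(\rho K)$, and so $\eta\chi g_0\ge t_0$. The multiplier of the fixed trigger is then

$$\rho\big(1-p_t^T\xi+\eta\chi(g_0\sigma-1)\big)\ge\rho(1-\eta)>0.$$

Give each variable an independent Poisson clock of rate one. When the clock of a fixed variable with negative multiplier rings, delete its bound and complete the round at once. Ignore all other rings. This produces the same sequence of active sets, in distribution, as the rule.

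Measure time by $s=1-e^{-\text{time}}$, so that the first rings are independent and uniform on $[0,1]$. Let $\psi_k(s)$ be the fraction of population $k$ whose clocks have rung by time $s$. Consider the event that

- $|\psi_k(s)-s|\le\eta/4$ for all $s$ and all chain populations, and
- some gate clock has not rung by time $1-\eta$.

The Dvoretzky-Kiefer-Wolfowitz inequality ([10]) states that the empirical distribution function of $B$ independent samples deviates somewhere by more than $x$ with probability at most $2e^{-2Bx^2}$. The event therefore fails with probability at most

$$4Le^{-1/(8\eta)}+(1-\eta)^K\le5Le^{-1/(8\eta)}.$$

Assume that it holds. We claim that, as long as the trigger has not been freed:

- a fixed variable of a regular population is freed when its clock rings, and no variable of such a population is fixed again;
- after time $\eta$, the same is true in every chain population.

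As long as the claim holds, $\varphi_k=\psi_k(s)$ for regular $k$, and

$$\psi_k(s)-\psi_k(\min(s,\eta))\le\varphi_k\le\psi_k(s)$$

for all chain populations. Hence $|\varphi_k-s|\le2\eta$, and after time $\eta$ the regular populations have $\varphi_k\ge3\eta/4$. Proposition 10 thus applies just before a ring, just after the deletion, and after each addition that follows. By (5), a population with positive level has negative multipliers and no violated variable. This proves the claim by induction over rings and pivots.

The rule cannot stop during this period. At a terminal set, Proposition 10(a) would force all regular populations to be entirely free. Part (b) would give $\tau>0$ and $m>0$, so the gate would be entirely free too. The multiplier of the trigger would then be $-\rho t_0\tau<0$, a contradiction.

By Proposition 1, the trigger is therefore freed at some time, almost surely. The whole gate is free at that time, so $s>1-\eta$ and $\varphi_k\ge1-3\eta$ throughout the chain. By Proposition 9, every variable becomes fixed again. □

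### 4.7 Proof of Proposition 5

Scale so that $\lambda=1$. Choose $\alpha$ small enough, and $\theta$ close enough to $\pi/2$, that

$$\frac{1-50\alpha}{2\pi\theta(1+4\alpha)}>\frac{1-\delta}{\pi^2}.$$

Take $L=\lfloor n^{1/(1+4\alpha)}\rfloor$. The construction has $L(1+D^2)B+K+1=L^{1+3\alpha+o(1)}$ variables, which is less than $n$ for large $n$. By (7),

$$\frac1{\|E\|}\ge(1-o(1))\frac{\ln N}{2\pi\theta}\ge(1-\delta)\frac{\ln n}{\pi^2}\ge\frac1{s_1^2}.$$

Complete the problem to $n$ variables with independent variables $d_i\in[0,1]$, each contributing the residual $s_1(d_i-1)$. Their bounds are never violated, and now $\|A\|=s_1$.

By Proposition 9, the empty active set leads to the set in which the whole construction is fixed. By Proposition 11 and the Markov property, at least $X$ returns follow with probability at least $1-5XLe^{-L^\alpha/8}$. Taking $c=\alpha/2$ and $X=\lceil\exp(n^c)\rceil$ completes the proof. □

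### 4.8 Other comments

These problems occur as actual Levenberg-Marquardt subproblems: take the linear model $x\mapsto Ax$, the data $-r$ and the starting point $0$. At the largest damping allowed in Proposition 5, their condition number is at most $1+\pi^2/((1-\delta)\ln n)$.

Proposition 5 is an asymptotic worst-case statement, and the proof gives a very large $n_0$. Proposition 4 holds for every $n$. For example, $\lambda\ge3s_1^2$ is sufficient up to $n=19\,000$.

## 5 A Numerical Example

Repeated visits already occur with three parameters. We rescale one variable in the symmetric example of Stickney and Watson ([15], data as given in [5]). A related cycle on a simplex appears in [8]. Let $d\ge0$, with distant upper bounds, and

$$Q=\begin{pmatrix}5&-10&60\\-10&41&-180\\60&-180&900\end{pmatrix},\qquad\nabla q(0)=\begin{pmatrix}1\\-7\\30\end{pmatrix}.$$

This has the form (1) for any $\lambda>0$ below the smallest eigenvalue of $Q$.

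| Fixed variables | $d(\mathcal A)$ | Negative multipliers at feasible sets | Pivot |
|---|---|---|---|
| none | $(3,-1,-13/30)$ | | fix 2 |
| 2 | $(1,0,-1/10)$ | | fix 3 |
| 2, 3 | $(-1/5,0,0)$ | | fix 1 |
| 1, 2, 3 | $(0,0,0)$ | $\partial_2q=-7$ | free 2 |
| 1, 3 | $(0,7/41,0)$ | $\partial_1q=-29/41$, $\partial_3q=-30/41$ | free 1 or 3 |
| 1 | $(0,1/5,1/150)$ | $\partial_1q=-3/5$ | free 1 |

In the fifth row, freeing variable 1 gives the solution $(29/105,5/21,0)$. Freeing variable 3 leads to the sixth row and then back to the first. The expected number of pivots is 12. If the most negative multiplier were always chosen, the rule would cycle forever, so Proposition 1 does not extend to that deterministic variant.

## 6 Conclusions

The active set rule of [7] has been analyzed as a function of the Levenberg-Marquardt damping. With uniform deletions and exact arithmetic, the rule

- stops with probability one for every positive damping,
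- decreases the objective in every round, and takes $O(n^3\ln n)$ expected pivots, when $\lambda\ge s_1^2(\ln n/\pi^2+2)$,
- takes $\exp(n^c)$ pivots with high probability on suitable large problems, as soon as $\lambda$ is below $s_1^2\ln n/\pi^2$ by a fixed factor.

The constant $1/\pi^2$ is therefore exact. We have not determined the best polynomial bound above the threshold, or the exact growth of the cost below it.

## A Rotation by a Cholesky Factor

The logarithmic norm of triangular truncation is classical ([1], [11]), and so is its effect on Cholesky factors ([3]). We need a version for angles, with the right leading constant.

**Proposition 12**
*Let $W=CC^T$ be the Cholesky factorization of a positive definite matrix of order $m$ and condition number $\kappa$. For $w\ne0$, the angle between $w$ and $C^Tw$ is at most $(\ln m+4)\ln\kappa/(2\pi)$.*

*proof:* Put $t_l=(2l-1)\pi/m$. For integers $|k|<m$,

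$$\operatorname{sign}k=\frac1m\sum_{l=1}^m\cot(t_l/2)\sin(kt_l).$$

Indeed, $\cot(t/2)\sin kt=1+2\sum_{0<j<k}\cos jt+\cos kt$ for $k\ge1$, and $\sum_l\cos jt_l=0$ for $0<j<m$. The inequality $\cot x\le1/x$ on $(0,\pi/2]$ gives

$$\frac1m\sum_l|\cot(t_l/2)|\le\frac{4+2\ln m}\pi.$$

Multiplying the entries $X_{jk}$ of a real matrix by $\sin((j-k)t)$ does not increase its norm, since the result is the imaginary part of a unitary conjugate of $X$. If $Y$ is lower triangular and $Y+Y^T=X$, then $Y_{jk}=\frac12(1+\operatorname{sign}(j-k))X_{jk}$. Hence

$$\|Y\|\le\frac{\ln m+4}\pi\,\|X\|.\tag{14}$$

Scale $W$ so that $\|\ln W\|=\frac12\ln\kappa$. For $t\in[0,1]$, let $C_t$ be the Cholesky factor of the power $W^t$, and let $Y=C_t^{-1}\dot C_t$. Then $Y$ is lower triangular, and $Y+Y^T=O^T(\ln W)O$, where $O=W^{t/2}C_t^{-T}$ is orthogonal.

The vector $w_t=C_t^Tw$ goes from $w$ to $C^Tw$ and satisfies $\dot w_t=Y^Tw_t$. Its direction turns at speed at most $\|Y\|$, and (14) gives the result. □

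## B Estimates for the Chain

### B.1 Proof of Proposition 6

(a) On the closed unit disc,

$$\ln|h(z)|=\gamma^3\ln|1-\nu z|-\gamma\arg(1-\nu z).$$

This is at most $\theta\gamma^2+\pi\gamma/2$ in absolute value. The matrices $T$ and $T^{-1}$ are truncations of multiplication by the power series $h$ and $1/h$. Their norms are thus at most $\sup|h|$ and $\sup|1/h|$.

(b) Let $a_k=\prod_{j=1}^k(1-\zeta/j)$, with $a_0=1$. Then $h_k=\nu^k(a_k-a_{k-1})$ for $k\ge1$, and

$$P_k=(1-\nu)\sum_{j<k}\nu^ja_j+\nu^ka_k.\tag{15}$$

This is a convex combination in which $a_0$ has weight $1/N$.

For $1\le k\le L$, we have $\ln|a_k|=O(\gamma^3\ln L+\gamma^2)=o(1)$. The angle

$$-\arg a_k=\sum_{j\le k}\arctan\frac\gamma{j-\gamma^3}$$

increases from $(1+o(1))\gamma$ to at most $\theta/(1-50\alpha)+o(1)\le8\pi/9+o(1)$. Hence $\operatorname{Im}a_k\le-(1-o(1))\gamma$.

Next, $\operatorname{Re}a_1=1-\gamma^3$, and

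$$k\operatorname{Re}(a_k-a_{k-1})=-\gamma^3\operatorname{Re}a_{k-1}+\gamma\operatorname{Im}a_{k-1}.$$

So the real part decreases while it is nonnegative. Once negative, it stays negative, by the bound on the angle. Thus $\operatorname{Re}a_k\le1-\gamma^3$, and (b) follows from (15).

(c) For $k\ge1$, the $k$th coefficient of $h^{\pm1}$ is

$$\mp\frac{\zeta\nu^k}{k}\prod_{1\le j<k}\Big(1\mp\frac\zeta j\Big)=O(\gamma\nu^kk^{\gamma^3-1}).$$

Splitting the sum at $k=N$ gives $\sum_{k\ge1}\nu^{k/2}k^{\gamma^3-1}=O(\ln N)=O(1/\gamma)$. Therefore the absolute values of the coefficients of index at least $k$ sum to

$$O(\nu^{k/2}),\qquad k\ge0.\tag{16}$$

The case $k=0$ bounds the row and column sums of $|T^{-1}|$, which proves (c). □

### B.2 Proof of Proposition 7

The terms of the Neumann series satisfy two bounds,

$$|(E_0\Phi)^kz|\le(2M)^k\mu,\qquad|(E_0\Phi)^kz|\le L^2\|E_0\|^k\mu.$$

The second holds because $\|z\|\le L^2$ and $\mu\ge1$. Since $\|E_0\|\to0$, there is $k_0=o(\ln L)$ with $L^2\|E_0\|^{k_0}\le1$. Use the first bound for $k<k_0$ and the second for $k\ge k_0$. The sum is at most $((2M)^{k_0}+2)\mu=L^{o(1)}\mu$. □

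### B.3 Proof of Proposition 8

Put

$$e=\rho|h(1)|^{-2}-1=O(\gamma),\qquad z_1=b-(1+e)v,\qquad z_2=E_0v-ev.$$

By (16), $T^{-1}$ and $T^{-T}$ act on a bounded constant complex vector as multiplication by $1/h(1)$ and by its conjugate, respectively, up to an error of norm $O(\sqrt N)$. Thus $z_1$ and $z_2$ have norm $O(\sqrt N)$. Their entries are $O(1)$.

For $s\in[0,1]$, let $k_s=(1+e)/(1+se)$, so that $k_s=1+O(\gamma)$ and $0\le sk_s\le1$. Then

$$(I+sE_0)^{-1}b=k_sv+(I+sE_0)^{-1}(z_1-sk_sz_2).$$

It follows that

$$|(I+sE_0)^{-1}b-v|\le\Delta_0+O(\gamma),\qquad\Delta_0=\sum_{k\ge0}\big(|E_0^kz_1|+|E_0^kz_2|\big).\tag{17}$$

We enlarge $\Delta_0$ by a fixed point variant of Rubio de Francia's construction of weights ([14]). On nonnegative vectors, define

$$\Psi(x)=\Delta_0+2\sum_{k\ge1}|E_0^kx|+\frac{|E_0|x}{2M}.$$

Fix $p\in[2,\infty)$. The Riesz-Thorin theorem gives

$$\|E_0\|_{p\to p}\le\|E_0\|^{2/p}M^{1-2/p}=o(1).$$

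Since $|E_0|$ is symmetric with row sums at most $M$, its norm on $\ell^p$ is at most $M$. So, for large $L$, $\Psi$ is a contraction in $\ell^p$ with constant $3/4$.

Let $\Delta$ be the fixed point obtained for $p=2$. For each fixed $p$ and large $L$,

$$\|\Delta\|_p\le4\|\Delta_0\|_p\le8(\|z_1\|_p+\|z_2\|_p).$$

The case $p=2$ gives $\|\Delta\|=O(\sqrt N)$. For every fixed $p$ we get $\|\Delta\|_\infty=O(L^{1/p})$, hence $\|\Delta\|_\infty\le L^{o(1)}$.

Finally, $\Delta=\Psi(\Delta)$ implies

$$\Delta\ge\Delta_0,\qquad|E_0|\Delta\le2M\Delta,\qquad\sum_{k\ge1}|E_0^k\Delta|\le\tfrac12\Delta.$$

Together with (17) and the Neumann series, these give the remaining assertions. □
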